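# On the Price of an Unknown Coefficient Distribution in Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax bounds of Jung, Eldar and Görtz for dictionary learning (DL) assume that the distribution of the sparse coefficients is known, and they decay as $1/N$ in the sample size $N$. We ask what happens when the signals remain exactly $s$-sparse and the Gaussian noise is known, but the coefficient distribution is known only approximately. The required sample size then becomes exponential in $s$ at any fixed noise level. Let $p$ be the number of atoms and $\lambda$ the signal-to-noise ratio per non-zero coefficient. For well-conditioned square dictionaries, and distributions within $\chi^2$-divergence $\eta$ of the sparse Gaussian model, the minimax risk is of exact order $\eta(\lambda\log N)^{-3/2}$ over a long range of $N$. For $s\le p^{0.9}$ and $\log p\le\lambda\le p^2$, this range ends at $\log N\asymp\log p+s\sqrt{(\log p)/\lambda}$, and a debiased counting estimator attains the rate $1/N$ afterwards. In this setting, polynomially many samples give polynomially small error if and only if $\lambda\gtrsim s^2/\log p$, whereas they always do when the distribution is known. The lower bounds also cover overcomplete dictionaries with the restricted isometry property.

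## I. Introduction

Sparse representations are useful only when the dictionary suits the data, so dictionaries are often learned from examples. In the standard model one observes $N$ independent copies of

$$y=Dx+n. \tag{1}$$

Here $D\in\mathbb R^{m\times p}$ is unknown, $x$ has at most $s$ non-zero entries, and $n$ is white Gaussian noise.

Without noise, the samples lie on a union of subspaces. These subspaces determine $D$ under mild conditions, and the way the samples are distributed on them plays little role. One might expect the same in noise, since the noise distribution is known and can be deconvolved. We show that this expectation is met only after an exponential number of samples.

*a) Prior Art.* Jung, Eldar and Görtz [1] derived lower bounds on the minimax mean squared error (MSE) of DL for a known coefficient distribution. Their bounds decay as $1/N$, with constants polynomial in the problem dimensions. They point out that the bounds also apply to schemes that ignore the distribution, which leaves open how much such schemes must lose. Their proofs, and the extension to tensor data in [2], reveal the coefficients or their supports to the learner. This removes the difficulty studied here. Peng [3] obtains sharp rates in fixed dimension for Bernoulli–Gaussian coefficients with unknown activation probability and noise covariance. There the nuisance parameter is finite-dimensional, and slow rates come from colliding atoms.

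Existing recovery guarantees restrict the model in other ways. The uniqueness theorem of [4] concerns noiseless data. Schnass [5] assumes sign-symmetric coefficients. Gribonval, Jenatton and Bach [6] allow dependent coefficients, but require them to be bounded away from zero and the noise to be bounded. Their guaranteed resolution is limited by the noise level.

With an unknown coefficient distribution, (1) is a semiparametric mixture in the sense of Kiefer and Wolfowitz [7]. Logarithmic rates are classical in Gaussian deconvolution [8]. The closest antecedents of our lower bounds are [9]–[11], where Fourier or moment matching hides a point mass, for instance to obstruct estimation of the number of non-zero means. In our problem the number of non-zero entries obeys a known bound in every sample, and both hypotheses must respect it. This constraint is what eventually restores the parametric rate.

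*b) Contribution.* We prove two lower bounds. The first shows that if half of the signals follow the sparse Gaussian model and the others are merely sparse, a fraction of order $(\lambda\log(sN))^{-1/2}$ of the atoms can be displaced without being noticed. The second shows that a small $\chi^2$ perturbation already forces the risk $\eta(\lambda\log N)^{-3/2}$, for exponentially large $N$. For square dictionaries, two upper bounds show that the second bound is sharp both in its value and, up to a constant in the exponent, in its range of validity.

Section II formulates the problem, Section III states the results, and Section IV proves them. Four elementary lemmas are collected in the Appendix.

We write $c,C$ for positive absolute constants that may change between occurrences, and $\asymp$ for equality up to such constants. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The columns of $D$ are $d_j$, and $D_J$ consists of those indexed by $J$. The standard normal distribution is $\gamma$, the variable $\xi$ has distribution $\gamma$, and $\delta$ is the unit mass at $0$. For a signed measure $\mu$, the total variation norm is $\|\mu\|_1$, the $k$-fold product is $\mu^k$, and the image under a map $R$ is $R_*\mu$.

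## II. Problem Formulation

### A. Basic Setup

As in [1], the dictionary belongs to the set $\mathcal X(D_0,r)$ of matrices with unit-norm columns satisfying $\|D-D_0\|_F<r$. The reference dictionary $D_0$ is known and has unit-norm columns. We say that $D_0$ satisfies RIP($k$) if

$$\tfrac12|z|^2\le|D_0z|^2\le\tfrac32|z|^2\qquad\text{whenever }\|z\|_0\le k.$$

The nominal distribution $Q_0$ is the sparse Gaussian model of [1]. Its support is a uniformly chosen set of size $s$, and its non-zero entries are independent $\mathcal N(0,\sigma_a^2)$. The noise $n\sim\mathcal N(0,\sigma^2I)$ is independent of $x$. We rescale so that $\sigma_a=1$, and assume throughout that

$$\lambda\triangleq\sigma^{-2}\ge1,\qquad\theta\triangleq s/p\le1/2,\qquad N\ge2.$$

The signal-to-noise ratio of [1] is then $\mathrm{SNR}=s\lambda/m$.

Let $\mathcal Q_\infty$ be the set of zero-mean distributions $Q$ on $\{x:\|x\|_0\le s\}$ such that

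$$Q\ge\tfrac12Q_0,\qquad Q\{x_i\ne0\}\le2\theta\ \text{ for all }i,\qquad \mathrm E_Q|x|^4\le p^4. \tag{2}$$

Thus each signal is nominal with probability at least one half, and no atom is used more than twice as often as under $Q_0$. For $0\le\eta<\infty$, let

$$\mathcal Q_\eta\triangleq\{Q\in\mathcal Q_\infty:\chi^2(Q\|Q_0)\le\eta\}.$$

The conditions (2) serve the upper bounds. The lower bounds remain true for any larger class.

### B. The minimax risk

For $\eta\in[0,\infty]$, define

$$\varepsilon^*_\eta\triangleq\inf_{\widehat D}\ \sup_{D\in\mathcal X(D_0,r)}\ \sup_{Q\in\mathcal Q_\eta}\mathrm E\|\widehat D-D\|_F^2 .$$

The risk studied in [1] is $\varepsilon_0^*$. For $p(m-1)\ge50$ and $r\le2\sqrt p$, Theorem III.1 of [1] gives

$$\varepsilon^*_0\ge\frac1{320}\min\Big\{r^2,\ \frac{p}{Ns\lambda}\Big(\frac{p(m-1)}{10}-1\Big)\Big\}. \tag{3}$$

### C. The approach to the lower bounds

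Write $P_{D,Q}$ for the distribution of $y$, and extend this notation linearly to signed measures $Q$. By Le Cam's method (Lemma A.1), it suffices to find distant dictionaries $D,D'$ and admissible $Q,Q'$ with $\|P_{D,Q}-P_{D',Q'}\|_1\le1/N$.

Suppose $D'$ tilts $d_1$ towards $d_2$. A signal that uses the tilted atom can be written in terms of $D$, but this usually takes $s+1$ atoms. To respect the sparsity constraint, some other coefficient must be set to zero without visibly changing the distribution of $y$. Coefficients below the noise level make this possible. The construction fails only for signals that have no such coefficient, and those are exponentially rare.

## III. Bounds on the Minimax Risk for DL

### A. General Sparse Coefficients

**Theorem III.1.** *Let $D_0$ satisfy RIP($s$). If $\log(sN)\le c\,(s^2/\lambda)^{1/3}$, then*

$$\varepsilon^*_\infty\ge c\min\Big\{r^2,\ \frac{p}{\sqrt{\lambda\log(sN)}}\Big\}.$$

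For fixed $\lambda$ and large enough $r$, the error per atom therefore decays at most logarithmically until $N$ reaches $\exp(cs^{2/3})$. The two dictionaries in the proof differ by at most $1/5$ in each column, so the bound is not caused by sign or permutation ambiguities.

### B. Nearly Gaussian Coefficients

The next bound holds for a much smaller class and a longer range of $N$.

**Theorem III.2.** *Let $0<\eta\le1$, and let $D_0$ satisfy RIP($bs$) for an integer $1\le b\le p/s$. Assume that $r\ge2/\sqrt s$ or that $D_0$ has two orthogonal columns. Put*

$$\varrho\triangleq\min\Big\{1,\sqrt{\log(eb)/\lambda}\Big\}.$$

*If $\log N\le c\,s\varrho$, then*

$$\varepsilon^*_\eta\ge c\min\Big\{r^2,\ \frac{\eta}{(\lambda\log N)^{3/2}}\Big\}.$$

With $b=1$, the restricted isometry hypothesis is the one used in [1], and the bound holds for all $N\le\exp(cs/\sqrt\lambda)$.

### C. A converse for square dictionaries

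In this subsection $m=p$, the reference $D_0$ satisfies RIP($p$), and $r\le r_0$ for a sufficiently small absolute constant $r_0\le1/8$. The choice $D_0=I$ is an example.

**Theorem III.3.** *There is an absolute constant $\Omega_0\ge1$ such that, for $0\le\eta\le1$ and every $\Omega\ge\Omega_0$,*

$$\varepsilon^*_\eta\le\frac{C\eta}{\Omega^3}+\frac{(p\Omega)^Ce^{4\Omega^2/\lambda}}N. \tag{4}$$

*In particular, $\varepsilon_0^*\le p^C/N$. If $\eta>0$ and $N\ge(p\lambda/\eta)^C$, then $\varepsilon^*_\eta\le C\eta(\lambda\log N)^{-3/2}$.*

For $r=r_0$, Theorems III.2 and III.3 together give

$$\varepsilon_\eta^*\asymp\frac{\eta}{(\lambda\log N)^{3/2}}\qquad\text{for}\qquad C\log\frac{p\lambda}{\eta}\le\log N\le c\,s\min\Big\{1,\sqrt{\frac{\log(p/s)}{\lambda}}\Big\}.$$

The logarithmic rate is nevertheless transient, even for the largest class.

**Theorem III.4.** *With $\ell=(\log p)/\lambda$,*

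$$\varepsilon^*_\infty\le\frac{(p\lambda)^C}{N}\exp\big(Cs(\sqrt\ell+\ell)\big).$$

The estimator minimizes the fraction of samples that appear to use more than $s$ atoms, after correcting this fraction for the noise. Exact corrections of this kind are familiar from measurement error models [12]. Define

$$\Phi(u)\triangleq\sum_{J\subseteq[p],\ |J|>s}\ \prod_{i\in J}u_i\prod_{i\notin J}(1-u_i).$$

For $u\in[0,1]^p$, this is the probability of more than $s$ successes in independent trials with success probabilities $u_i$.

**Algorithm 1.** *Input:* $y_1,\dots,y_N$. Let $t$ solve $\mathrm P\{|\xi|>t\}=1/p$.

1. For a $p\times p$ matrix $U$ with $\|U\|_2\le2$, let $z=Uy+w$, where $w\sim\mathcal N(0,\sigma^2(9I-UU^T))$.
2. Set $\hat u_i=(p\,\mathbf 1\{|z_i|>3\sigma t\}-1)/(p-1)$ and $f_U(y)=\mathrm E_w\Phi(\hat u)$.
3. *Output* a minimizer $\widehat D$ of $\widetilde D\mapsto\sum_{k\le N}f_{\widetilde D^{-1}}(y_k)$ over the closure of $\mathcal X(D_0,r)$.

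**Corollary III.5.** *Let $r=r_0$, $s\le p^{0.9}$ and $\log p\le\lambda\le p^2$. Let $N_\eta^*$ be the least $N$ with $\varepsilon^*_\eta\le p^{-3}$. For each $\eta\in(0,\infty]$ and all $p\ge p_0(\eta)$,*

$$\log N_\eta^*\asymp\log p+s\sqrt{\frac{\log p}\lambda},\qquad\text{whereas}\qquad\log N_0^*\asymp\log p.$$

The quantity $s\sqrt{(\log p)/\lambda}$ is the order of the expected number of non-zero coefficients below the detection threshold $\sigma\sqrt{2\log p}$. Up to powers, the price of not knowing $Q$ is therefore the waiting time for a signal with no such coefficient.

The price is polynomial exactly when $\lambda\gtrsim s^2/\log p$, and a large SNR does not ensure this. For $s=p^{0.9}$ and $\lambda=p^{0.8}$ we have $\mathrm{SNR}=p^{0.7}$, yet $\log N^*_\eta\asymp\sqrt{p\log p}$.

## IV. Proof of the Main Results

We begin with three lemmas. The first two approximate singular signed measures by square-integrable densities. The third is the stability estimate behind Theorem III.3.

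Let $K_b$ be the channel that sends $x\in\mathbb R$ to $xe_I+w\in\mathbb R^b$, where $I$ is uniform on $[b]$ and $w\sim\mathcal N(0,I_b/(4\lambda))$. It induces a conditional expectation operator from $L^2(\gamma)$ to $L^2(K_b\gamma)$. Let $A_b$ be this operator followed by its adjoint. Then $0\preceq A_b\preceq I$ and $A_b1=1$. By Cauchy–Schwarz,

$$\|K_b^{\otimes k}(F\gamma^k)\|_1^2\le\langle F,A_b^{\otimes k}F\rangle\qquad\text{for }F\in L^2(\gamma^k). \tag{5}$$

The operator $A_1$ multiplies the Hermite polynomial of degree $j$ by $u_0^j$, where

$$u_0=\frac{4\lambda}{1+4\lambda}\le e^{-1/(5\lambda)}.$$

The output of $K_b$ can be simulated from that of $K_1$, so $A_b\preceq A_1$.

**Lemma IV.1.** *Let $R$ be the rotation of $\mathbb R^2$ by the angle $\alpha>0$. Put $\mu=\frac12(\gamma\otimes\delta+\delta\otimes\gamma)$ and $\zeta=R_*\mu-\mu$. For each $\Lambda\ge1$ there is an even polynomial $g$ with $\int g\,d\gamma^2=0$ and*

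$$\|g\|_{L^2(\gamma^2)}\le C\alpha(\lambda\Lambda)^{3/4},\qquad\|K_1^{\otimes2}(\zeta-g\gamma^2)\|_1\le C\alpha\lambda^{3/4}e^{-\Lambda}.$$

*Proof.* Write $\nu[a]$ for the integral against $\nu$ of the orthonormal Hermite polynomial with multi-index $a$, and $|a|$ for its degree. For a unit vector $v$, let $\mu_v$ be the distribution of $\xi v$. Its Hermite generating function is

$$\int e^{\langle z,x\rangle-|z|^2/2}\,d\mu_v(x)=e^{-\langle z,v^\perp\rangle^2/2}.$$

Comparing coefficients gives, for $0<u<1$,

$$\sum_au^{|a|}\mu_v[a]\,\mu_{v'}[a]=\sum_{j\ge0}\binom{2j}{j}\Big(\frac{u\langle v,v'\rangle}{2}\Big)^{2j}=(1-u^2\langle v,v'\rangle^2)^{-1/2}.$$

Since $\zeta$ is the average of two measures of the form $\mu_{Rv}-\mu_v$,

$$S(u)\triangleq\sum_au^{|a|}\zeta[a]^2\le\frac2{\sqrt{1-u^2}}-\frac2{\sqrt{1-u^2\cos^2\alpha}}\le\frac{\alpha^2}{(1-u^2)^{3/2}}.$$

Let $g$ be the Hermite expansion of $\zeta$ truncated at degree $k=\lceil20\lambda\Lambda\rceil$. It is even and has mean zero, and $\|g\|^2\le eS(e^{-1/k})\le C\alpha^2k^{3/2}$.

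The measure $K_1^{\otimes2}\zeta$ has a bounded density relative to $K_1^{\otimes2}\gamma^2$, with Hermite coefficients $u_0^{|a|/2}\zeta[a]$. By Cauchy–Schwarz and Parseval, the squared approximation error is at most

$$\sum_{|a|>k}u_0^{|a|}\zeta[a]^2\le u_0^{k/2}S(\sqrt{u_0})\le e^{-2\Lambda}\alpha^2(5\lambda)^{3/2}.\qquad\blacksquare$$

**Lemma IV.2.** *There is an absolute constant $c_0>0$ such that the following hold with $t_0=c_0\varrho$.*

*(i) $\|K_b(\gamma-t_0\delta)\|_1\le e^{-t_0/2}$.*

*(ii) For every $k\ge1$ there are even functions $f_t\in L^2(\gamma^k)$, depending continuously on $t\in(0,t_0]$, such that*

$$\|f_t\|\le e^{-kt/4},\qquad\big\|K_b^{\otimes k}\big((\gamma-t\delta)^k-f_t\gamma^k\big)\big\|_1\le2e^{-kt_0/4}.$$

*Proof.* Write $A=A_b$ and $L=\log(eb)$. For $0<a\le1$, let $\nu_a=\mathbf 1_{[-a,a]}/\gamma([-a,a])$, so that $\|\nu_a\|^2\le C/a$. We first show that

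$$\langle\nu_\epsilon,A^\tau\nu_\epsilon\rangle\le\frac{C_0}{\varrho\tau}\qquad\text{for }0<\tau\le1,\quad0<\epsilon\le\varrho/4, \tag{6}$$

with an absolute constant $C_0\ge1$.

The kernel of $A_1^\tau$ is the Mehler kernel with parameter $u_0^\tau$. On $[-1,1]^2$ it is at most $e^{1/2}(1-u_0^{2\tau})^{-1/2}$. The Löwner–Heinz inequality [13] states that $0\preceq A\preceq A_1$ implies $A^\tau\preceq A_1^\tau$ for $0<\tau\le1$. Hence

$$\langle\nu_a,A^\tau\nu_a\rangle\le C\sqrt{\lambda/\tau}\qquad\text{for all }0<a\le1. \tag{7}$$

Now fix $a=\varrho/4$ and put $v=\nu_\epsilon-\nu_a$. Let $\phi=\mathcal N(0,1/(4\lambda))$. Denote by $q_\epsilon,q_a,q$ the densities of $K_1(\nu_\epsilon\gamma)$, $K_1(\nu_a\gamma)$, $K_1\gamma$ relative to $\phi$. Then $q\ge(5\lambda)^{-1/2}$. Because $\nu_\epsilon$ and $\nu_a$ are supported in $[-a,a]$, both $\int q_\epsilon^2\,d\phi$ and $\int q_a^2\,d\phi$ are at most $e^{4\lambda a^2}\le e^{L/4}$. Since $q_\epsilon-q_a$ has mean zero under $\phi$,

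$$\langle v,Av\rangle=\int\frac{\big(b^{-1}\sum_i(q_\epsilon-q_a)(z_i)\big)^2}{b^{-1}\sum_iq(z_i)}\,d\phi^b(z)\le\frac{2\sqrt{5\lambda}\,e^{L/4}}b\le C\sqrt\lambda\,e^{-L/2}.$$

Put $\vartheta=\tau/(2-\tau)\ge\tau/2$, so that $\tau=(1-\vartheta)\tau/2+\vartheta$. Hölder's inequality for the spectral measure of $v$, together with (7), gives

$$\langle v,A^\tau v\rangle\le\langle v,A^{\tau/2}v\rangle^{1-\vartheta}\langle v,Av\rangle^\vartheta\le C\sqrt{\lambda/\tau}\;e^{-\tau L/4}\le\frac C\tau\sqrt{\lambda/L}.$$

Since $\langle\nu_a,A^\tau\nu_a\rangle\le\|\nu_a\|^2\le C/\varrho$, this proves (6).

Set $t_0=\varrho/(2C_0)$. For $0<t\le t_0$, take $\tau=t/(2t_0)\le1/2$. The right side of (6) then equals $1/t$, and therefore

$$\langle1-t\nu_\epsilon,A^\tau(1-t\nu_\epsilon)\rangle\le1-2t+t\le e^{-t}. \tag{8}$$

As $\epsilon\to0$, we have $\|K_b(\nu_\epsilon\gamma-\delta)\|_1\to0$. Thus (5), (8) and $A\preceq A^\tau$ imply (i).

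For (ii), let $F_t=(1-t\nu_\epsilon)^{\otimes k}$. Let $f_t$ be its projection onto the spectral subspace $\{A^{\otimes k}\ge e^{-kt_0}\}$. It is even because $A$ commutes with reflection. By (8), $\langle F_t,(A^{\otimes k})^\tau F_t\rangle\le e^{-kt}$. It follows that

$$\|f_t\|^2\le e^{kt_0\tau}e^{-kt}=e^{-kt/2},$$

$$\langle F_t-f_t,A^{\otimes k}(F_t-f_t)\rangle\le e^{-kt_0(1-\tau)}\le e^{-kt_0/2}.$$

Apply (5), and choose $\epsilon$ so small that replacing $\nu_\epsilon\gamma$ by $\delta$ costs at most $e^{-kt_0/4}$, uniformly in $t$. $\blacksquare$

For the third lemma, define

$$M_{D,Q}(z)\triangleq\mathrm E_Q\big[Dx\,\sin\langle z,Dx\rangle\big],\qquad\|M\|_\Omega\triangleq\sup_{|z|\le2\Omega}|M(z)|.$$

**Lemma IV.3.** *Under the assumptions of Theorem III.3, all $D,D'\in\mathcal X(D_0,r)$ and $Q,Q'\in\mathcal Q_\eta$ satisfy*

$$\|D-D'\|_F\le C\sqrt\eta\,\Omega^{-3/2}+Cp^{3/2}\|M_{D,Q}-M_{D',Q'}\|_\Omega.$$

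*Proof.* Let $B=D^{-1}D'$, and let $\Gamma$ be its off-diagonal part, with rows $\Gamma_i$. By Lemma A.4 it suffices to bound $\beta=\|\Gamma\|_F\le4r_0$. We may assume $\beta>0$. Put

$$\omega=\min\{\Omega,1/(4\beta)\},\qquad a(u)=u\Big(\frac{\sin(\omega u/4)}{\omega u/4}\Big)^4.$$

We choose $r_0$ after $\Omega_0$, so that $\omega\ge\Omega_0$. The odd function $a$ satisfies

$$\max\{0,u^2-\omega^2u^4\}\le ua(u)\le\frac{16}{\omega^2},\qquad\int a^2\le\frac C{\omega^3},\qquad\int(a')^2\le\frac C\omega. \tag{9}$$

Moreover, $a(u)=-\omega^{-1}\int_{-1}^1\sin(\omega tu)\,\kappa'(t)\,dt$, where $\kappa$ is the density of a sum of four independent uniform variables on $[-1/4,1/4]$.

We compare the two models through the test function

$$F(z)=\sum_ia(z_i)(Wz)_i,\qquad W=\Gamma B^{-1}.$$

The rows of $D^{-1}$ have norm at most $2$, and $\|WD^{-1}\|_F\le4\beta$. The integral representation of $a$ therefore gives

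$$|\mathrm E_{Q'}F(Bx)-\mathrm E_QF(x)|\le C\sqrt p\,\beta\,\|M_{D,Q}-M_{D',Q'}\|_\Omega. \tag{10}$$

We will use the following estimate twice. Let $G(x)=\sum_{i\ne j}V_{ij}a(b_ix_i)x_j$ with all $b_i\in[1/2,2]$. Under $Q_0$, sign symmetry shows that $G$ has mean zero and that terms belonging to different unordered pairs are orthogonal. Hence $\mathrm E_{Q_0}G^2\le C\theta^2\omega^{-3}\|V\|_F^2$ by (9). By Cauchy–Schwarz, every distribution in $\mathcal Q_\eta$ satisfies

$$|\mathrm EG|\le C\sqrt\eta\,\theta\omega^{-3/2}\|V\|_F. \tag{11}$$

*Upper bounding $\mathrm E_QF(x)$:* Let $B_d=B-\Gamma$. Since $B^{-1}-B_d^{-1}=-B^{-1}\Gamma B_d^{-1}$, the off-diagonal part of $B^{-1}$ has Frobenius norm at most $4\beta$. Thus $\sum_i|W_{ii}|\le4\beta^2$. Use (11) for the off-diagonal part of $W$, and (2) and (9) for its diagonal. This gives

$$\mathrm E_QF(x)\le C\sqrt\eta\,\theta\beta\omega^{-3/2}+C\theta\beta^2\omega^{-2}. \tag{12}$$

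*Lower bounding $\mathrm E_{Q'}F(Bx)$:* Put $v=\Gamma x$. Then $F(Bx)=\sum_ia(B_{ii}x_i+v_i)v_i=F_1+F_2+F_3$, where

$$F_1=\sum_{i:x_i=0}a(v_i)v_i,\qquad F_2=\sum_ia(B_{ii}x_i)v_i,\qquad F_3=\sum_{i:x_i\ne0}v_i^2\int_0^1a'(B_{ii}x_i+tv_i)\,dt.$$

Under $Q_0$,

$$\mathrm E[\mathbf 1_{x_i=0}v_i^2]\ge\tfrac\theta2|\Gamma_i|^2,\qquad\mathrm Ev_i^4\le3\theta|\Gamma_i|^4,\qquad\mathrm E[\mathbf 1_{x_i\ne0}v_i^4]\le3\theta^2|\Gamma_i|^4.$$

Since $F_1\ge0$, $Q'\ge Q_0/2$ and $\omega\beta\le1/4$, it follows from (9) that

$$\mathrm E_{Q'}F_1\ge\tfrac12\big(\tfrac12\theta\beta^2-3\theta\omega^2\beta^4\big)\ge\theta\beta^2/8.$$

The term $F_2$ is bounded by (11) with $V=\Gamma$.

For $F_3$, note that $v_i$ does not involve $x_i$. Condition on the support and on the other entries, integrate over the Gaussian variable $x_i$ using (9), and apply Minkowski's inequality. The result is $\|F_3\|_{L^2(Q_0)}\le C\theta\beta^2\omega^{-1/2}$. Since $\eta\le1$, a bound of the same form holds for $|\mathrm E_{Q'}F_3|$.

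Combining these estimates with (10) and (12) yields

$$\frac{\theta\beta^2}8\le C\sqrt\eta\,\theta\beta\omega^{-3/2}+C\theta\beta^2\omega^{-1/2}+C\sqrt p\,\beta\,\|M_{D,Q}-M_{D',Q'}\|_\Omega.$$

For large $\Omega_0$, the middle term is absorbed into the left side. Next use $\omega^{-3/2}\le\Omega^{-3/2}+(4\beta)^{3/2}$. For small $r_0$, the contribution of $(4\beta)^{3/2}$ is absorbed as well. Dividing by $\theta\beta$ and using $\theta\ge1/p$ completes the proof. $\blacksquare$

### Proof of Theorem III.1

Put $w=(\lambda\log(sN))^{-1/2}$. The hypothesis reads $\log(sN)\le c^{3/2}sw$. Taking $c$ small, we may assume that $s$ and $sw/\log(sN)$ exceed any given constant.

Let $\gamma_w$ be the distribution on $w\mathbb Z$ with weights proportional to $e^{-x^2/2}$. We use the smoothing property of discrete Gaussians, familiar from [14]. Let $\varphi_v$ denote the $\mathcal N(0,v^2)$ density. Completing the square gives

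$$\frac{dK_1\gamma_w}{dK_1\gamma}(z)=\frac{\sum_kw\varphi_v(kw-u_0z)}{\sum_kw\varphi_1(kw)},\qquad v^2=\frac1{1+4\lambda}.$$

By Poisson summation, both sums equal $1+O(e^{-2\pi^2v^2/w^2})$, uniformly in $z$. Consequently,

$$\|K_1(\gamma_w-\gamma)\|_1\le C(sN)^{-3},\qquad\gamma_w(\{0\})\ge w/3. \tag{13}$$

*The dictionaries:* Let $D=D_0$, $k=\lfloor wp/100\rfloor\ge1$ and $\alpha=\min\{1/5,r/(2\sqrt k)\}$. For $j\le k$, replace $d_j$ by a unit vector

$$d_j'=(1+a_j)d_j+b_jd_{k+j}\qquad\text{with }|d_j'-d_j|=\alpha.$$

The resulting dictionary $D'$ lies in $\mathcal X(D_0,r)$. The RIP gives $a_j^2+b_j^2\le2\alpha^2$, and hence $\|D'_S\|_2\le\sqrt{3/2}\,(1+2\sqrt2\alpha)\le2$ for $|S|=s$. Also $D=D'T$, where $T$ acts separately on each pair $(j,k+j)$ and $\|T\|_2,\|T^{-1}\|_2\le2$.

*The distributions:* Draw a uniform set $S$ of size $s$. Let $\tilde x$ have independent $\gamma_w$ entries on $S$ and zeros elsewhere. Then

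$$\|T\tilde x\|_0\le s-Z_0+Z_1,$$

where $Z_0$ counts the zeros of $\tilde x$ in $S$ and $Z_1=|S\cap[k]|$. Their means are at least $sw/3$ and at most $sw/100$, respectively. Chernoff's bounds, which also hold for sampling without replacement [15], give

$$\mathrm P\{Z_0\le sw/6\}+\mathrm P\{Z_1\ge sw/6\}\le2e^{-sw/24}.$$

Let $Q_1'$ be the distribution of $T\tilde x$, with this vector reset to zero whenever it is not $s$-sparse. Lemma A.2, applied for each $S$, and (13) show that

$$\|P_{D,Q_0}-P_{D',Q_1'}\|_1\le Cs(sN)^{-3}+4e^{-sw/24}\le1/N.$$

The same construction with $T^{-1}$ gives $Q_1$ with $\|P_{D',Q_0}-P_{D,Q_1}\|_1\le1/N$.

Set $Q=(Q_0+Q_1)/2$ and $Q'=(Q_0+Q_1')/2$. Both are symmetric under $x\mapsto-x$. A coordinate is non-zero only if it or its partner lies in $S$, and the fourth moments are at most $Cs^2\le p^4$. Thus $Q,Q'\in\mathcal Q_\infty$, and $\|P_{D,Q}-P_{D',Q'}\|_1\le1/N$. Lemma A.1 gives $\varepsilon^*_\infty\ge k\alpha^2/8\ge c\min\{r^2,wp\}$. $\blacksquare$

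### Proof of Theorem III.2

Since $N\ge2$, the hypothesis allows us to assume that $s$ and $s\varrho/\log N$ exceed any given constant.

*The dictionaries:* If $D_0$ has two orthogonal columns, label them $1,2$ and set $D=D_0$. Otherwise, note that the off-diagonal part of a row of an $s\times s$ Gram submatrix has norm at most $1/2$. So two columns, labelled $1,2$, have inner product at most $1/(2\sqrt{s-1})$ in magnitude. Orthonormalizing the second against the first moves it by at most $1/\sqrt s\le r/2$. Call the resulting dictionary $D$.

Let $R$ rotate the first two coordinates by the angle

$$\alpha=c_1\min\{r,\sqrt\eta\,(\lambda\Lambda)^{-3/4}\},\qquad\Lambda=2\log N,$$

where $c_1\le1/4$ is a small absolute constant. Then $D'=DR\in\mathcal X(D_0,r)$ and $\|D'-D\|_F\ge\alpha$.

*Reduction to the channels $K_b$:* Let $\Pi$ place the entries of a vector at uniformly random distinct positions in $\{3,\dots,p\}$, with zeros elsewhere. For signed measures $\mu'$ on $\mathbb R^2$ and $\nu$ on $\mathbb R^k$ with $k\le s-1$, we claim that

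$$\|P_{D,\mu'\otimes\Pi\nu}\|_1\le\|K_1^{\otimes2}\mu'\|_1\,\|K_b^{\otimes k}\nu\|_1. \tag{14}$$

Indeed, $kb\le p-2$, so $\Pi$ can be implemented by drawing $k$ disjoint random blocks of size $b$ and then one position in each. Given the blocks, let $J$ be their union with $\{1,2\}$. Then $\|D_J\|_2^2\le1+3/2$. Apply Lemma A.2 and average over the blocks.

*Freeing one coefficient:* Let $\pi_i$ be the $Q_0$-probability that exactly $i$ of $x_1,x_2$ are non-zero. Direct calculation gives

$$\pi_0\ge1/5,\qquad\pi_2\le\theta^2,\qquad\pi_1^2/\pi_2\le8.$$

The parts of $Q_0$ with $i=0$ and $i=2$ are invariant under $R$. With $\zeta$ as in Lemma IV.1, it follows that

$$R_*Q_0-Q_0=\pi_1\,\zeta\otimes\Pi\gamma^{s-1}. \tag{15}$$

Differentiate $(\gamma-t\delta)^{s-1}$ in $t$ and integrate over $[0,t_0]$. A factor $\delta$ disappears under $\Pi$, so

$$\Pi\gamma^{s-1}=(s-1)\int_0^{t_0}\Pi(\gamma-t\delta)^{s-2}\,dt+\Pi(\gamma-t_0\delta)^{s-1}. \tag{16}$$

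The integral involves only $s-2$ coefficients, which leaves room for both $x_1$ and $x_2$.

Take $g$ from Lemma IV.1 and $f_t$ from Lemma IV.2 with $k=s-2$. Define

$$f=(s-1)\int_0^{t_0}f_t\,dt,\qquad H=\pi_1\,(g\gamma^2)\otimes\Pi(f\gamma^{s-2}).$$

Then $\|f\|\le4(s-1)/(s-2)\le8$. On $\{x_1x_2\ne0\}$ we have $Q_0=\pi_2\gamma^2\otimes\Pi\gamma^{s-2}$, and $\Pi$ contracts the $L^2$ norms of densities. Thus $H=hQ_0$, where $h$ is even, has mean zero, vanishes outside $\{x_1x_2\ne0\}$, and satisfies

$$\|h\|_{L^2(Q_0)}\le\frac{\pi_1}{\sqrt{\pi_2}}\|g\|\,\|f\|\le Cc_1\sqrt\eta. \tag{17}$$

By (15) and (16), the measure $(R_*Q_0-Q_0-H)/\pi_1$ equals

$$\zeta\otimes\Pi(\gamma-t_0\delta)^{s-1}+(s-1)\int_0^{t_0}\zeta\otimes\Pi\big((\gamma-t\delta)^{s-2}-f_t\gamma^{s-2}\big)\,dt+(\zeta-g\gamma^2)\otimes\Pi(f\gamma^{s-2}).$$

Apply (14) to each term, using $\|\zeta\|_1\le2$ and Lemmas IV.1 and IV.2. This gives

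$$\|P_{D,R_*Q_0-Q_0-H}\|_1\le2e^{-(s-1)t_0/2}+4st_0e^{-(s-2)t_0/4}+Cc_1N^{-2}\le1/N. \tag{18}$$

The last step uses that $c_1$ is small and $st_0/\log N$ is large.

*The distributions:* Let $h_\pm$ be the positive and negative parts of $h$. Their common integral $\kappa$ is at most $\sqrt{\pi_2}\,\|h\|\le\theta\|h\|$. Put $u=(\kappa/\pi_0)\mathbf 1\{x_1=x_2=0\}$ and

$$Q=Q_0+h_+Q_0-uQ_0,\qquad Q'=Q_0+R^{-1}_*(h_-Q_0)-uQ_0.$$

For small $c_1$, (17) shows that both are symmetric probability measures, dominate $Q_0/2$, and have $\chi^2$-divergence at most $\eta$ from $Q_0$. For $Q'$ this uses the invariance of $Q_0$ on $\{x_1x_2\ne0\}$. Each coordinate is non-zero with probability at most $\theta+\kappa\le2\theta$. By Cauchy–Schwarz, the fourth moments are at most $Cs^2\le p^4$. Hence $Q,Q'\in\mathcal Q_\eta$.

Finally, $P_{D',Q'}=P_{D,R_*Q'}$ and $R_*Q'-Q=R_*Q_0-Q_0-H$. By (18) and Lemma A.1, $\varepsilon^*_\eta\ge\alpha^2/8$. $\blacksquare$

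### Proof of Theorem III.3

The statistic

$$\widehat M(z)=-\frac1N\sum_{k\le N}\nabla_z\big[e^{|z|^2/(2\lambda)}\cos\langle z,y_k\rangle\big]$$

is unbiased for $M_{D,Q}(z)$. On $|z|\le2\Omega$, each summand and its derivative are bounded by $Ce^{2\Omega^2/\lambda}(\Omega+|y_k|)^2$. By (2), $\mathrm E|y|^4\le Cp^4$. Lemma A.3, applied to each coordinate, gives

$$\mathrm E\|\widehat M-M_{D,Q}\|_\Omega^2\le(p\Omega)^Ce^{4\Omega^2/\lambda}/N.$$

We use a minimum distance estimator, as in [16]. Choose $(\widehat D,\widehat Q)\in\mathcal X(D_0,r)\times\mathcal Q_\eta$ to minimize $\|M_{\widehat D,\widehat Q}-\widehat M\|_\Omega$ to within $1/N$. This can be done measurably, using a countable dense subset of the functions $M_{D,Q}$. Then

$$\|M_{\widehat D,\widehat Q}-M_{D,Q}\|_\Omega\le2\|\widehat M-M_{D,Q}\|_\Omega+1/N,$$

and Lemma IV.3 gives (4).

For $\eta=0$, take $\Omega=\Omega_0$. For $\eta>0$, take $\Omega^2=\lambda(\log N)/8$. The second term of (4) is then at most $(p\lambda\log N)^CN^{-1/2}$. For $N\ge(p\lambda/\eta)^{C'}$ with $C'$ large, we have $\Omega\ge\Omega_0$, and this term is at most $\eta(\lambda\log N)^{-3/2}$. $\blacksquare$

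### Proof of Theorem III.4

Let $\Psi(U)=\mathrm Ef_U(y)$, and let $\widehat\Psi$ be its empirical version. The criterion is bounded, because

$$|\Phi(\hat u)|\le\prod_i(|\hat u_i|+|1-\hat u_i|)\le\Big(\frac{p+1}{p-1}\Big)^p\le9.$$

Given $x$, the vector $z$ has distribution $\mathcal N(Bx,9\sigma^2I)$ with $B=UD$. Since $\Phi$ is affine in each argument,

$$\mathrm E[f_U(y)\mid x]=\Phi\big(\psi((Bx)_1),\dots,\psi((Bx)_p)\big),\qquad\psi(u)=\frac{p\,\mathrm P\{|u+3\sigma\xi|>3\sigma t\}-1}{p-1}. \tag{19}$$

The function $\psi$ is even, increases in $|u|$, takes values in $[0,1]$, and vanishes at $0$. Thus (19) is non-negative. For $U=D^{-1}$ it vanishes at every $s$-sparse $x$, so $\Psi(D^{-1})=0$ for every $Q\in\mathcal Q_\infty$.

*Two bounds on $\psi$:* Let $\varphi$ be the standard normal density. For $0\le v\le1$,

$$\mathrm P\{|v+\xi|>t\}-\frac1p=\int_0^v2\varphi(t)e^{-a^2/2}\sinh(ta)\,da\ge c\,t\varphi(t)v^2.$$

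Here $t\ge0.6$ and $t\varphi(t)\ge t^2/(2p)$. Since $\sigma\le1$, we obtain

$$\psi(u)\ge(c/p)\min\{u^2,1\}. \tag{20}$$

Next, put $t'=t/\sqrt{1+\lambda/36}$. As $t\le\sqrt{2\log p}$, we have $t'\le9\sqrt\ell$. We claim that

$$\bar\psi\triangleq\mathrm E\psi(\xi/2)=\frac{\mathrm P\{t'<|\xi|\le t\}}{1-1/p}\ge e^{-C(\sqrt\ell+\ell)}. \tag{21}$$

If $t'\le1/4$, then $\bar\psi\ge1-2t'\ge e^{-4t'}$. Otherwise, $t\ge1.01t'$ gives $\bar\psi\ge ce^{-t'^2}\ge e^{-Ct'^2}$. This proves (21).

*Lower bounding $\Psi$:* Let $U=\widetilde D^{-1}$ for a candidate $\widetilde D\ne D$. Let $\beta>0$ be the Frobenius norm of the off-diagonal part of $B=UD$, and choose $k\ne j$ with $|B_{kj}|\ge\beta/p$. Under $Q_0$, the support $S$ contains $j$ and omits $k$ with probability at least $1/(2p)$. For such $S$, the probabilistic meaning of $\Phi$ shows that (19) is at least

$$\psi((Bx)_k)\prod_{i\in S}\psi((Bx)_i).$$

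By Lemma A.4, the Gaussian vector $(Bx)_S$ has covariance at least $I/4$. Write it as the sum of an $\mathcal N(0,I/4)$ vector and an independent vector. Since $\mathrm E\psi(a+\xi/2)\ge\bar\psi$ for every $a$, the product over $S$ has mean at least $\bar\psi^s$.

The Gaussian variable $(Bx)_k$ has standard deviation at least $\beta/p$. Its magnitude is therefore below $\bar\psi^s\beta/(2p)$ with probability at most $\bar\psi^s/2$. Discard this event, and use (20), $Q\ge Q_0/2$ and Lemma A.4. The result is

$$\Psi(\widetilde D^{-1})\ge c\,p^{-4}\,\bar\psi^{3s}\,\|\widetilde D-D\|_F^2. \tag{22}$$

*The stochastic error:* Let $Z=\sup_{\|U\|_2\le2}\|\nabla(\widehat\Psi-\Psi)(U)\|_F$. The function $f_U(y)$ is the integral of a fixed function, bounded by $9$, against $\mathcal N(Uy,\sigma^2(9I-UU^T))$. This covariance is at least $5\sigma^2I$. Differentiating the Gaussian density shows that the first and second derivatives of $f_U(y)$ in $U$ are at most $(p\lambda)^C(1+|y|^2)$. Lemma A.3, applied to each first derivative, gives $\mathrm EZ^2\le(p\lambda)^C/N$.

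Since $\widehat\Psi(\widehat D^{-1})\le\widehat\Psi(D^{-1})$ and $\Psi(D^{-1})=0$,

$$\Psi(\widehat D^{-1})\le Z\|\widehat D^{-1}-D^{-1}\|_F\le4Z\|\widehat D-D\|_F.$$

With (22), this gives $\|\widehat D-D\|_F\le Cp^4\bar\psi^{-3s}Z$. Square, take expectations, and apply (21). $\blacksquare$

### Proof of Corollary III.5

The upper bounds follow from Theorems III.3 and III.4, since $\ell\le1$. The bound (3) gives $N^*_\eta\ge N_0^*\ge cp^3$.

For the remaining lower bound, monotonicity in $\eta$ lets us assume $\eta\le1$. We may also assume $s\sqrt\ell\ge\log p$, so that $r_0\ge2/\sqrt s$ for large $p$. Apply Theorem III.2 with $b=\lfloor p/s\rfloor$, for which $\varrho\asymp\sqrt\ell$, and with $N=\lfloor e^{cs\varrho}\rfloor$. Then

$$\lambda\log N\le Cs\sqrt{\lambda\log p}=o(p^2).$$

Hence $\varepsilon_\eta^*>p^{-3}$ for $p\ge p_0(\eta)$. The risk is non-increasing in $N$, so $N_\eta^*>N$. $\blacksquare$

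## V. Conclusion

Exact sparsity suffices to learn a well-conditioned square dictionary at the rate $1/N$, even when up to half of the signals have an unknown coefficient distribution. That rate, however, sets in only after a number of samples exponential in the number of coefficients hidden by the noise. Before then, a $\chi^2$ uncertainty of size $\eta$ holds the risk at order $\eta(\lambda\log N)^{-3/2}$. Bounds for a known coefficient distribution can therefore understate the required sample size exponentially.

Our upper bounds cover only square dictionaries, and we make no claim of computational efficiency. Matching upper bounds for overcomplete dictionaries, the constant in the exponent of Corollary III.5, and the sharpness of Theorem III.1 remain open.

## Appendix A: Technicalities

**Lemma A.1.** *If $D,D'\in\mathcal X(D_0,r)$, $Q,Q'\in\mathcal Q_\eta$ and $\|P_{D,Q}-P_{D',Q'}\|_1\le1/N$, then $\varepsilon_\eta^*\ge\|D-D'\|_F^2/8$.*

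*Proof.* The two $N$-fold products differ by at most $1$ in $\|\cdot\|_1$, so their common part has mass at least $1/2$. Integrate the inequality $\|\widehat D-D\|_F^2+\|\widehat D-D'\|_F^2\ge\|D-D'\|_F^2/2$ against it. $\blacksquare$

**Lemma A.2.** *If the signed measure $\mu$ is carried by vectors supported in $J$, and $\|D_J\|_2\le2$, then $\|P_{D,\mu}\|_1\le\|K_1^{\otimes|J|}\mu\|_1$.*

*Proof.* Write $n=D_Jw+n'$ with independent $w\sim\mathcal N(0,\sigma^2I/4)$ and $n'\sim\mathcal N(0,\sigma^2(I-D_JD_J^T/4))$. Then $y$ is obtained from $x_J+w$ by a Markov kernel, and Markov kernels contract $\|\cdot\|_1$. $\blacksquare$

**Lemma A.3.** *Let $z$ range over a subset of a ball of radius $\rho\ge1$ in $\mathbb R^d$. Suppose that $|f_z|\le G$ and $|f_z-f_{z'}|\le G|z-z'|$. Then, for i.i.d. $y_k$,*

$$\mathrm E\sup_z\Big|\frac1N\sum_{k\le N}f_z(y_k)-\mathrm Ef_z\Big|^2\le\frac{Cd\rho^2\,\mathrm EG^2}N.$$

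*Proof.* By [17, Theorem 2.14.1], the $L^2$ norm of the supremum is at most $CN^{-1/2}$ times the uniform entropy integral times the $L^2$ norm of an envelope. With the envelope $\rho G$, the covering numbers at relative scale $\epsilon$ are at most $(C/\epsilon)^d$. The entropy integral is therefore at most $C\sqrt d$. $\blacksquare$

**Lemma A.4.** *In the setting of Section III-C, let $D,D'$ lie in the closure of $\mathcal X(D_0,r)$. Their singular values lie in $[1/2,2]$. The matrix $B=D^{-1}D'$ and its off-diagonal part $\Gamma$ satisfy*

$$\|B-I\|_F\le4r\le\tfrac12,\qquad\|D-D'\|_F\le3\|\Gamma\|_F.$$

*Proof.* The first two claims follow from RIP($p$) and $r\le1/8$. The unit vectors $d_j,d_j'$ have non-negative inner product, and $d_j'=B_{jj}d_j+D\Gamma e_j$. Hence

$$|d_j'-d_j|\le\sqrt2\,\mathrm{dist}(d_j',\mathbb Rd_j)\le2\sqrt2\,|\Gamma e_j|.$$

Square and sum over $j$. $\blacksquare$
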